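\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\begin{document}

\title[Regression with redundant hidden units]{Asymptotics for regression with redundant hidden units: the exact moment condition and the size of the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the overfitting of least squares for a $\tanh$ network with one hidden layer, $p$ bounded weights and $m$ redundant units. For $m\ge2$ we identify an integer $M(m)$ such that the difference of the sums of square errors (SSE) converges in law if the input has a moment of order $2M(m)$, and tends to infinity otherwise. We have $M(2)=3$ and $2m-1\le M(m)\le Cm^3\log m$, so no fixed moment is enough for all widths. For Gaussian or uniform inputs, we show that the mean of the limit lies between $p/3$ and $Cp\log p$ times the noise variance, in every dimension and for every true network. Both results rest on an inequality which controls a sum of sigmoids, with arbitrary output weights, by polynomially many of its Taylor coefficients.
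\end{abstract}
\maketitle

\section{Introduction}
How much noise does a neural network fit when it has more hidden units than necessary? We observe $n$ independent copies $(X_t,Y_t)$ of a pair satisfying
\[
Y=f_0(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2\in(0,\infty).
\]
The input $X$ has law $Q$ on $\R^d$, and $\|\cdot\|_2$ is the norm of $L^2(Q)$. The function $f_0$ belongs to a family $\mathcal F=\{f_\theta,\theta\in\Theta\}$. If $\hat f$ is a least squares estimator in $\mathcal F$, its overfitting is the difference of SSE
\[
T_n=\sum_{t=1}^n(Y_t-f_0(X_t))^2-\sum_{t=1}^n(Y_t-\hat f(X_t))^2 .
\]

The $\chi^2$ theory fails when a continuum of parameters realizes $f_0$. Building on the work of \cite{DG} and \cite{LS} on likelihood ratios, Rynkiewicz \cite{Ryn} approaches $T_n$ through the generalized derivative functions
\[
d_f=\frac{f-f_0}{\|f-f_0\|_2},\qquad \mathcal S=\{d_f:\ f\in\mathcal F,\ f\ne f_0\}.
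\]
When $\mathcal S$ is a Donsker class, this leads to a limit $T$ expressed by the supremum of a Gaussian process. To use such a result one has to know for which inputs it holds, and how large $T$ is.

We treat both questions for the $\tanh$ network with $k$ hidden units, $m$ of them redundant, whose $p=k(d+2)+1$ weights are bounded by $B$. Below, $C$ depends only on $B$. For $m\ge2$ there is an integer $M(m)$, depending only on $m$ and $B$, such that for every nondegenerate $Q$
\begin{equation}\label{dich}
\begin{aligned}
E|X|^{2M(m)}<\infty&\ \Longrightarrow\ T_n\to T\text{ in law},\\
E|X|^{2M(m)}=\infty&\ \Longrightarrow\ T_n\to\infty\text{ in probability}.
\end{aligned}
\end{equation}
It satisfies $M(2)=3$ and $2m-1\le M(m)\le Cm^3\log m$. If $X$ is standard Gaussian, or uniform on the unit cube, then for all $d$, all $k\ge2$ and all $f_0$,
\begin{equation}\label{size}
\tfrac13\,\sigma^2p\ \le\ ET\ \le\ C\sigma^2p\log p .
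\end{equation}
The variable $T$ is also the limit of $n\|\hat f-f_0\|_2^2$, so (\ref{size}) describes the generalization error as well.

The main tool is an inequality for functions of one variable. If $g(s)=\beta+\sum_{i\le K}a_i\tanh(w_is+b_i)$ with $|w_i|\le1$ and $|b_i|\le B$, then
\begin{equation}\label{intro}
|g(s)|\le N^{CN}(1+|s|)^N\max_{r\le N}\frac{|g^{(r)}(0)|}{r!},\qquad N\le CK^3\log K,
\end{equation}
however large the $a_i$ are and however much the units cancel. In particular, a nonzero $g$ vanishes at $0$ to order at most $N$. The classical argument, which clears denominators to obtain an exponential sum, gives $2^K-1$.

In \cite{Ryn} the convergence of $T_n$ is asserted for every $k$ under the condition $E|X|^4<\infty$. We confirm convergence under this condition for $m=1$. By (\ref{dich}) it fails for $\tanh$ as soon as $m\ge2$, for instance with Student inputs having five degrees of freedom. The reason is that $m$ units can cancel all their Taylor terms of order less than $2m-1$, so a second order expansion does not control $\mathcal S$.

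Three points are left open: the exact order of $M(m)$, the need for the logarithm in (\ref{size}), and the case $m=1$ when $X$ has two moments but not four.

Section 2 reduces the limit law to a bound on the envelope of $\mathcal S$. Section 3 proves (\ref{intro}) and finds the best exponent of growth. Section 4 deduces (\ref{dich}) and (\ref{size}), and shows that finitely many moments also suffice for deep networks.

\section{Limit law of the SSE}
In this section $f_\theta$ is a feedforward $\tanh$ network of any depth with an affine output, and $\Theta$ is a compact box with nonempty interior. We call $Q$ \emph{nondegenerate} if no nonzero real analytic function on $\R^d$ vanishes $Q$-almost everywhere. The space $C(\R^d)$ carries the topology of locally uniform convergence.

\begin{definition}
The limit set $\mathcal D$ consists of the $L^2(Q)$ limits of sequences $d_{f_l}$ with $\|f_l-f_0\|_2\to0$. Let $W$ be the centered Gaussian process whose covariance is the scalar product of $L^2(Q)$. We put
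\[
T=\sigma^2\sup_{h\in\mathcal D}\max(W(h),0)^2 .
\]
\end{definition}

The proof of the next theorem follows \cite{LS,Ryn}. The existence of paths in every limit direction comes from definability, much as in \cite{Drton}.

\begin{theorem}\label{limit}
Let $Q$ be nondegenerate. Assume that $\mathcal S$ is relatively compact in $C(\R^d)$ and has an envelope in $L^2(Q)$. Then $\mathcal S$ is Donsker, $T_n\to T$ in law, and $n\|\hat f-f_0\|_2^2=T_n+o_P(1)$.
\end{theorem}

\begin{proof}
The family $\{\lambda(f_\theta-f_0)\}$ is definable in the real exponential field, which is o-minimal \cite{Wilkie}. Hence $\mathcal S$ is a VC subgraph class \cite[Chapter 5]{vdD}. By dominated convergence, its compact closure $\bar{\mathcal S}$ in $C(\R^d)$ is also its closure in $L^2(Q)$. The classes $\bar{\mathcal S}$ and $\varepsilon\bar{\mathcal S}$ have finite uniform entropy integrals and square integrable envelopes, so they are Donsker, and $\bar{\mathcal S}^2$ is Glivenko--Cantelli \cite[Chapter 19]{vdV}. Thus $G_n(h)=n^{-1/2}\sum_t\varepsilon_th(X_t)$ converges to $\sigma W$ in $\ell^\infty(\bar{\mathcal S})$.

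With $u=\sqrt n\|f-f_0\|_2$, the difference of SSE between $f_0$ and $f$ is
\[
2uG_n(d_f)-u^2(1+o_P(1)),
\]
uniformly in $f$. It is nonnegative at $\hat f$, so the corresponding $\hat u$ is $O_P(1)$. By compactness, the distance from $d_f$ to $\mathcal D$ tends to $0$ uniformly as $\|f-f_0\|_2\to0$. Writing $Z_n=\sup_{\mathcal D}\max(G_n,0)$, asymptotic equicontinuity gives
\begin{equation}\label{upper}
T_n\le 2\hat uZ_n-\hat u^2+o_P(1)=Z_n^2-(\hat u-Z_n)^2+o_P(1).
\end{equation}

Conversely, let $h\in\mathcal D$. For $\rho>0$ and a polynomial $P$, the function
\[
t\mapsto\inf_\theta\sup_{|x|\le\rho}\left|\frac{f_\theta(x)-f_0(x)}{t}-P(x)\right|
\]
is definable, so it has a limit as $t\downarrow0$. The sequence defining $h$ shows that this limit is at most $\sup_{|x|\le\rho}|h-P|$. The Weierstrass theorem and a diagonal argument therefore give $f_t\in\mathcal F$ with $(f_t-f_0)/t\to h$ in $C(\R^d)$ as $t\downarrow0$. Write this quotient as $\lambda_td_{f_t}$. Since $0\notin\bar{\mathcal S}$, the factor $\lambda_t$ stays bounded, and the convergence also holds in $L^2(Q)$.

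Taking $t=u/\sqrt n$ yields $T_n\ge2uG_n(h)-u^2+o_P(1)$ for fixed $u\ge0$ and $h$. We maximize over finite grids of pairs $(u,h)$ and use equicontinuity to get $T_n\ge Z_n^2-o_P(1)$. Together with (\ref{upper}), this gives $T_n=Z_n^2+o_P(1)$ and $\hat u=Z_n+o_P(1)$.
\end{proof}

\section{Growth of a sum of sigmoids}
An envelope for $\mathcal S$ measures how large a network can be far from the origin when it is small near the origin. Fix $B\ge1$, and let $\mathcal G_K$ be the set of functions
\[
g(s)=\beta+\sum_{i=1}^Ka_i\tanh(w_is+b_i),\qquad |w_i|\le1,\quad|b_i|\le B,\quad \beta,a_i\in\R .
\]
We write $c_r=g^{(r)}(0)/r!$. In any dimension, $\|g\|_0=\sup_{|x|\le1}|g(x)|$.

Nearly equal units will be handled with the following lemma. Its bound does not depend on the distances between the atoms.

\begin{lemma}\label{kergin}
Let $\mu$ be a real measure with at most $K$ atoms, all in $[-1,1]^\nu$, and put $\|\mu\|=\max_{|\gamma|<K}|\int z^\gamma d\mu|$. If $F$ is smooth near the convex hull $H$ of the atoms, then
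\[
\Big|\int Fd\mu\Big|\le\|\mu\|\sum_{l<K}\frac{(2\nu)^l}{l!}\max_{|\gamma|=l}\sup_H|\partial^\gamma F| .
\]
If the atoms of such measures $\mu_n$ tend to $0$ and $\int z^\gamma d\mu_n\to\lambda_\gamma$ for $|\gamma|<K$, then $\int Fd\mu_n\to\sum_{|\gamma|<K}\lambda_\gamma\partial^\gamma F(0)/\gamma!$ for $F$ smooth near $0$.
\end{lemma}

\begin{proof}
List the atoms as $z_0,\dots,z_{K-1}$, with repetitions if necessary. The Kergin polynomial
\[
\sum_{l<K}\int D^lF(t_0z_0+\dots+t_lz_l)(z-z_0,\dots,z-z_{l-1})\,dt
\]
agrees with $F$ at the atoms \cite{Mic}. Here the $l$-th integral is over the standard simplex, of volume $1/l!$. Integrate this polynomial against $\mu$ and expand it in monomials. For the second statement, note that it tends to the Taylor polynomial of $F$ at $0$.
\end{proof}

\subsection{A polynomial bound}
Let $\Omega=\{s\in\mathbb C:\ |\mathrm{Im}\,s|\le(1+|\mathrm{Re}\,s|)/(4B)\}$.

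\begin{theorem}\label{dom}
There is a constant $C=C(B)$ and, for each $K\ge2$, an integer $N\le CK^3\log K$, such that every $g\in\mathcal G_K$ is holomorphic near $\Omega$ and
\[
|g(s)|\le N^{CN}(1+|s|)^N\max_{r\le N}|c_r|,\qquad s\in\Omega .
\]
\end{theorem}

For rational functions and exponential sums, inequalities of this type come from Tur\'an's power sum method \cite{Turan,Tij,BY}. Here each unit has infinitely many poles, and the poles nearest to the origin may cancel. We shall find a pole of prime index which does not cancel, and isolate it with a polynomial. Reading units from their poles is an idea used for identifiability in \cite{Fef}. Polynomial complexity bounds of another kind are obtained in \cite{LL} for inner weights lying on a fixed lattice.

\begin{proof}
Adding null units, we may assume that $K$ exceeds a large constant depending on $B$. Since $\tanh$ is odd, we may assume $0<w_i\le1$. Let $\mu$ have mass $a_i/w_i$ at $(u,v)=(-b_i/w_i,\ \pi/(2w_i))$. Its atoms satisfy $v\ge1$ and $|u|\le Bv$. For odd $j\in\mathbb Z$ put $x_j=u+\ii jv$. The partial fraction expansion of $\tanh$ gives, for $r\ge2$,
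\begin{gather}
S_r:=\sum_j\int x_j^{-r}d\mu=-c_{r-1},\label{power}\\
g(s)=\sum_{l\le r-2}c_ls^l+s^{r-1}\sum_j\int\frac{d\mu}{x_j^{r-1}(s-x_j)}.\label{rem}
\end{gather}
Let $J$ be the $2K$-th odd prime, so that $K\le J\le CK\log K$. Put $\delta=J^{-5}$ and $L=17KJ$.

\smallskip\noindent\emph{Clusters.}
Join two atoms $(u,v)$ and $(u',v')$ when their distance is at most $\delta\min(v,v')$, and call the connected components clusters. In each cluster $\Gamma$ choose an atom $(u_\Gamma,v_\Gamma)$ and use the coordinates $\xi=(u-u_\Gamma,v-v_\Gamma)/v_\Gamma$. The atoms of $\Gamma$ satisfy $|\xi|\le2K\delta$. Put
\[
\|\Gamma\|=\max_{|\gamma|<K}\Big|\int_\Gamma\xi^\gamma d\mu\Big|,
\]
and let $U_\Gamma$ be the complex bidisc $|\xi_1|,|\xi_2|\le1/100$. Lemma \ref{kergin} and Cauchy's estimates give, for holomorphic $F$,
\begin{equation}\label{block}
\Big|\int_\Gamma Fd\mu\Big|\le800^K\,\|\Gamma\|\sup_{U_\Gamma}|F| .
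\end{equation}
On $U_\Gamma$, the function $x_j$ differs by at most $|j|v_\Gamma/50$ from its value at the center, and that value has modulus at least $|j|v_\Gamma$.

If all the $\|\Gamma\|$ vanish, then $g$ is constant. Otherwise the convex function $r\mapsto\max_\Gamma\log(\|\Gamma\|v_\Gamma^{-r})$ has at most $K-1$ breakpoints. So there are $q\in\{KL,(K+1)L,\dots,(2K-1)L\}$ and a cluster $\Gamma_*$, with base atom $(u_*,v_*)$, which attains the maximum on all of $[q,q+L]$. We claim that
\begin{equation}\label{claim}
\|\Gamma_*\|\le J^{Cq}\max_{q\le r\le q+L}v_*^{\,r}|S_r| .
\end{equation}
This statement is invariant under dilation of the $(u,v)$ plane and under multiplication of $\mu$ by a constant. While proving it we thus assume $v_*=1$ and $\|\Gamma_*\|=1$, and we do not use $v\ge1$. Then
\begin{equation}\label{weights}
\|\Gamma\|\le v_\Gamma^{\,r}\qquad\text{for all }\Gamma\text{ and }q\le r\le q+L .
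\end{equation}

\smallskip\noindent\emph{Choice of a prime.}
Say that an atom with $v>0.4$ resonates with an odd prime $j\le J$ if $|j'v-j|\le1/(10J)$ for some odd $j'\ne j$. An atom resonates with at most one prime. Indeed, suppose also $|l'v-l|\le1/(10J)$ for another prime $l\le J$. Then $|j'l-l'j|\,v\le1/5$, so $j'l=l'j$ and $j$ divides $j'$. Hence $j'\ge3j$ and $j'v>1.2j$, a contradiction.

Consequently at least $K$ odd primes $j\le J$ have no resonant atom. For some $e<K$, the polynomial $t\mapsto\int_{\Gamma_*}(\xi_1+\ii t\xi_2)^ed\mu$ has a coefficient of modulus at least $1$. Apply Lagrange interpolation at $K$ of these primes. The coefficients of the Lagrange polynomials are at most $(1+J)^{K-1}$ in modulus. So one of the primes, from now on called $j$, satisfies
\begin{equation}\label{main}
\Big|\int_{\Gamma_*}(x_j-\zeta)^ed\mu\Big|\ge(2J)^{-K},\qquad\zeta=u_*+\ii j .
\end{equation}
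Note that $j\le|\zeta|\le2J$.

\smallskip\noindent\emph{A test polynomial.}
The block $(\Gamma,j')$ is the set of values of $y=\zeta/x_{j'}$ at the atoms of $\Gamma$. There are four kinds of blocks.
\begin{itemize}
\item The \emph{target} is $(\Gamma_*,j)$. Its points satisfy $|y-1|\le4K\delta$.
\item A block is \emph{remote} if $|j'|>16J$.
\item A block which is not remote is \emph{light} if $v_\Gamma\le1/2$ and it has a point with $|y-1|\le1/100$.
\item All other blocks are \emph{removed}. They contain at most $16KJ$ points.
\end{itemize}

Put $\rho=J^{-7}$. A removed point $y'=\zeta/x'$ is at distance at least $2\rho$ from any target point $y=\zeta/x$. This is clear if $v_\Gamma\le1/2$. If $v_\Gamma>1/2$, the atom has $v>0.4$ and $|x-x'|\ge0.4\delta$. For $j'\ne j$ this holds because there is no resonance and $|x-\zeta|\le2J^{-3}$, and for $j'=j$ because the clusters are different. On the other hand, $|y-y'|<2\rho$ would imply $|x-x'|\le16J\rho<0.4\delta$.

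Let $V$ be the union of the closed discs of radius $\rho$ centered at the target points, and put
\[
\Pi(y)=\prod_{y'\text{ removed}}\frac{y-y'}{1+|y'|},\qquad\Psi(y)=\frac{(\zeta/y-\zeta)^e}{y^q\,\Pi(y)} .
\]
On $V$ each factor of $\Pi$ has modulus at least $\rho/4$, and $|y-1|\le5J^{-4}$. As $q\le34J^3$, we get $|\Psi|\le2(4/\rho)^{16KJ}$ on $V$.

Let $I$ be the Newton interpolant of $\Psi$ at the target points; its degree is less than $K$. Cauchy's formula on $\partial V$ bounds the divided differences of order $l$ by $K\rho^{-l}\sup_V|\Psi|$. The moduli of the coefficients of $\Pi$ sum to at most $1$. Therefore
\[
F(y):=y^q\,\Pi(y)I(y)=\sum_{r=q}^{q+L}F_ry^r,\qquad\sum_r|F_r|\le J^{8L}.
\]
By the definition of $S_r$,
\begin{equation}\label{identity}
\sum_rF_r\zeta^rS_r=\sum_{\Gamma,\,j'}\int_\Gamma F(\zeta/x_{j'})\,d\mu .
\end{equation}

\smallskip\noindent\emph{Contribution of the blocks.}
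The target contributes the integral in (\ref{main}), and the removed blocks contribute $0$. For a light block, $|y|\le1.1$ on $U_\Gamma$. By (\ref{block}) and (\ref{weights}), its contribution is at most
\[
800^KJ^{8L}\,2^{-q}\,1.1^{q+L}\le800^KJ^{8L}(2/3)^q .
\]
For a remote block, $|y|\le4J/(|j'|v_\Gamma)$ on $U_\Gamma$. We use (\ref{weights}) at both ends of the interval $[q,q+L]$, and find a contribution of at most $800^KJ^{8L}(4J/|j'|)^q$.

The light and remote blocks together thus contribute at most $J^{9L}(2/3)^q$. Since $q\ge KL$ and $(3/2)^K\ge J^{11}$, this is at most $J^{-2L}\le\frac12(2J)^{-K}$. Now (\ref{identity}) gives
\[
\tfrac12(2J)^{-K}\le J^{8L}(2J)^{q+L}\max_{q\le r\le q+L}|S_r|,
\]
which proves (\ref{claim}).

\smallskip\noindent\emph{Conclusion.}
We return to the original scale, where $v_*\ge1$. Put $r=q+L$ and $N=2KL\ge r$. By (\ref{power}), (\ref{claim}) and the choice of $\Gamma_*$,
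\[
\|\Gamma\|v_\Gamma^{-r}\le J^{CN}\max_{l\le N}|c_l|\qquad\text{for every }\Gamma .
\]
Let $j$ again be any odd integer. The function $|\mathrm{Im}\,s|-(1+|\mathrm{Re}\,s|)/(4B)$ is $5/4$-Lipschitz, nonpositive on $\Omega$, and at least $|j|v/2$ at a pole $x_j$. Hence $|s-x_j|\ge|j|v_\Gamma/4$ for $s\in\Omega$, throughout $U_\Gamma$. The integrand in (\ref{rem}) is then at most $(4/(|j|v_\Gamma))^r$ on $U_\Gamma$. Apply (\ref{block}) and sum over $j$ and $\Gamma$. Since $N=34K^2J$, the theorem follows.
\end{proof}

\subsection{The exact exponent}
In this subsection the constants may depend on $K$.

\begin{definition}
$M(K)$ is the largest integer $r$ such that $s^r$ belongs to the closure of $\mathcal G_K$ in $C(\R)$.
\end{definition}

Clearly $M(0)=0$, and $M(K)$ is nondecreasing.

\begin{lemma}\label{M}
We have $M(1)=1$, $M(2)=3$ and, for $K\ge2$, $2K-1\le M(K)\le N$. Let $M=M(K)$. If $g\in\mathcal G_K$ and $\max_i|w_i|\le\omega\le1$, then
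\begin{equation}\label{scale}
\sup_{|s|\le1/\omega}|g(s)|\le C\omega^{-M}\|g\|_0,\qquad|c_l|\le C^{l+1}\omega^{l-M}\|g\|_0\quad(l\ge0).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{dom} and Montel's theorem, any sequence in $\mathcal G_K$ with $\max_{r\le N}|c_r|=1$ has a subsequence converging in the interior of $\Omega$ to a nonzero function. Hence $\|g\|_0$ and $\max_{r\le N}|c_r|$ are comparable on $\mathcal G_K$, and $|c_l|\le C^{l+1}\|g\|_0$. In particular, convergence in $C(\R)$ implies convergence of the Taylor coefficients, and $M\le N$.

We have in fact $\|g\|_0\le C\max_{r\le M}|c_r|$. Otherwise some nonzero $h$ in the closure of $\mathcal G_K$ would vanish at $0$ to an order $r>M$. The functions $t^{-r}h(ts)$, $0<t\le1$, lie in the closure and tend to a nonzero multiple of $s^r$, which is impossible. Applying these two inequalities to $g(\cdot/\omega)\in\mathcal G_K$ gives (\ref{scale}).

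For the lower bound, solve the Vandermonde system $\sum_{i\le K}a_ii^{2r-1}=0$ for $1\le r<K$ and $\sum_{i\le K}a_ii^{2K-1}=1$. The odd Taylor coefficients of $\tanh$ are nonzero. So $t^{1-2K}\sum_ia_i\tanh(its)$ tends to a nonzero multiple of $s^{2K-1}$ as $t\to0$.

Finally, a nonconstant unit is an affine function of
\[
\psi_y(s)=\frac{\sinh(ws)/w}{\cosh(ws)+y_1\sinh(ws)/w}=s-y_1s^2+(y_1^2-y_2/3)s^3+\cdots,
\]
where $y=(w\tanh b,w^2)$. The function $\psi_y$ is Lipschitz in $y$ on the convex compact set $\{y_1^2\le y_2\tanh^2B,\ y_2\le1\}$, uniformly for $|s|\le1$. For $K=1$ we have $g=c_0+c_1\psi_y$, so $M(1)=1$. For $K=2$ we have $g=c_0+c_1\psi_y+\alpha(\psi_{y'}-\psi_y)$. The coefficients of $s^2$ and $s^3$ show that $|\alpha||y'-y|\le C\max_{r\le3}|c_r|$. Hence $\|g\|_0\le C\max_{r\le3}|c_r|$ and $M(2)=3$.
\end{proof}

To go beyond $|s|\le1/\omega$, we show that units at different scales cannot cancel each other.

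\begin{lemma}\label{poles}
Let $(w_i,b_i)\in\R^{d+1}$ be finitely many vectors, distinct up to sign, with $w_i\neq0$. If the polynomials $P_{il}$ are not all zero, the finite sum $\sum_{i,l}P_{il}(x)\tanh^{(l)}(w_i^Tx+b_i)$ is not a polynomial.
\end{lemma}

\begin{proof}
Among the indices with a nonzero polynomial, take $i$ with $|w_i|$ maximal. Then take the largest $l$ with $P_{il}\ne0$. For an odd prime $j$, let $H_j=\{z\in\mathbb C^d:w_i^Tz+b_i=\ii\pi j/2\}$. Another unit of the sum has a pole along $H_j$ only if its vector is $(j'/j)(w_i,b_i)$ with $j'$ odd and $|j'|<j$. This happens for at most one prime $j$. Moreover, $P_{il}$ vanishes identically on only finitely many $H_j$. So the sum has a pole along some $H_j$.
\end{proof}

Expansions of groups of nearby units, similar to the one in the next proof, are used in \cite{Bioli}.

\begin{lemma}\label{sep}
Let $g_n=h_n+e_n$ be networks on $\R^d$ with a fixed number of units, biases in $[-B,B]$ and arbitrary output weights. Assume that $e_n$ consists of the constant term and of units with $w\to0$. Assume that each $(w,b)$ in $h_n$ converges to a limit with $w\ne0$. Group the units of $h_n$ having the same limit up to sign, and let $\kappa$ bound the size of the groups. Then, for large $n$,
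\[
\|e_n\|_0\le C\|g_n\|_0,\qquad|h_n(x)|\le C(1+|x|)^{\kappa-1}\|g_n\|_0 .
\]
If $d=1$, the factor $(1+|x|)^{\kappa-1}$ can be omitted. A unit which is alone in its group has an output weight of modulus at most $C\|g_n\|_0$.
\end{lemma}

\begin{proof}
After changes of sign, the units in a group have the same limit. Their output weights define a measure on $\R^{d+1}$, which we center at this limit. Let $A_n$ be the largest modulus of a moment of order less than $\kappa$ of these measures. The derivatives of $\tanh(w^Tx+b)$ in $(w,b)$ have the form $x^\gamma\tanh^{(l)}(w^Tx+b)$ with $|\gamma|\le l$. Lemma \ref{kergin} gives $|h_n(x)|\le CA_n(1+|x|)^{\kappa-1}$. If $d=1$ these derivatives are bounded, because $w$ stays away from $0$, and then $|h_n|\le CA_n$. So all the statements follow from $A_n\le C\|g_n\|_0$.

Suppose instead that $\|g_n\|_0/A_n\to0$ along a subsequence. By Lemma \ref{kergin}, we may assume that $h_n/A_n$ converges pointwise to a sum $h$ as in Lemma \ref{poles}, with polynomials not all zero. Then $e_n/A_n$ is bounded on the unit ball and tends to $-h$ there. Apply the second inequality of (\ref{scale}) on each line through $0$, with $\omega\to0$. It shows that $e_n/A_n$ differs by $o(1)$ on the ball from its Taylor polynomial of a fixed degree. Thus $h$ is a polynomial, contrary to Lemma \ref{poles}.
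\end{proof}

\begin{proposition}\label{growth}
For all $g\in\mathcal G_K$ and $s\in\R$,
\[
|g(s)|\le C(1+|s|)^{M(K)}\|g\|_0 .
\]
\end{proposition}

\begin{proof}
We use induction on $K$, the case $K=0$ being trivial. Suppose that $|g_n(s_n)|/((1+|s_n|)^{M(K)}\|g_n\|_0)\to\infty$, and let $\omega_n$ be the largest $|w_i|$ in $g_n$. The first inequality of (\ref{scale}) holds for every $\omega\in[\omega_n,1]$. It shows that $|s_n|>1/\omega_n$ for large $n$, and that the ratio still diverges for $g_n(\cdot/\omega_n)$ at the point $\omega_ns_n$. So we may assume that $\omega_n=1$ and that all the $(w_i,b_i)$ converge. Lemma \ref{sep} gives $g_n=h_n+e_n$ with $e_n\in\mathcal G_{K-1}$ and $\sup_\R|h_n|+\|e_n\|_0\le C\|g_n\|_0$. The induction hypothesis for $e_n$ yields a contradiction.
\end{proof}

\section{Application to networks with redundant hidden units}
With unbounded weights, Fukumizu \cite{Fuk} showed that redundant units can make the likelihood ratio grow at least like $\log n$. With bounded weights and bounded inputs, a limit law follows from Watanabe's theory \cite{Wat}. That theory needs the model to be analytic in the parameter, with values in an $L^s$ space. For an unbounded input this fails, since the Taylor series of $w\mapsto\tanh(wX)$ at $0$ has radius zero in $L^2$. General theorems such as those of \cite{LS,Ryn,Ekv} take the Donsker property, or the tightness of the score process, as a hypothesis.

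Less is known about the size of the limit. Gassiat and van Handel \cite{GvH} bound the entropy of normalized location mixtures linearly in the number of components, using the positivity of the mixing weights. For networks, covering the weight space produces a factor $\log n$, and the VC dimension bound of \cite{KM} is of order $p^2k^2$.

\subsection{The model}
Let
\[
f_\theta(x)=\beta+\sum_{i=1}^ka_i\tanh(w_i^Tx+b_i),\qquad\theta\in\R^p,\quad p=k(d+2)+1 .
\]
Requiring $a_i\ge0$, as in \cite{Ryn}, would give the same family $\mathcal F$. We use the following assumptions.

\begin{description}
\item[H-1] $\Theta=[-B,B]^p$ with $B\ge1$. The function $f_0$ is a network with $k_0=k-m$ units, $m\ge1$, and with weights in $(-B,B)$. Its $a_i^0$ and $w_i^0$ are nonzero, and its $(w_i^0,b_i^0)$ are distinct up to sign.
\item[H-2] $Q$ is nondegenerate.
\item[H-3] For some $R\ge1$, $Ee^{|X|/R}\le2$ and $Q$ dominates $e^{-R}$ times the Lebesgue measure on $[0,1]^d$.
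\end{description}
Every law with a density satisfies H-2, and H-3 implies H-2. The standard Gaussian law and the uniform laws on $[0,1]^d$ and $[-1,1]^d$ satisfy H-3 with $R=O(d)$.

\subsection{The exact moment condition}

\begin{theorem}\label{moment}
Assume H-1 and H-2, and let $m\ge2$.
\begin{enumerate}
\item If $E|X|^{2M(m)}<\infty$, then $\mathcal S$ is Donsker, and both $T_n$ and $n\|\hat f-f_0\|_2^2$ converge in law to $T$.
\item If $E|X|^{2M(m)}=\infty$, then $\mathcal S$ is not totally bounded in $L^2(Q)$, and $T_n\to\infty$ in probability.
\end{enumerate}
For $m=1$, the first conclusion holds if $E|X|^4<\infty$, and the second if $E|X|^2=\infty$.
\end{theorem}

\begin{proof}
Let $M_*=\max(M(m),m+1)$. By Lemma \ref{M}, $M_*=M(m)$ for $m\ge2$, and $M_*=2$ for $m=1$.

\smallskip\noindent\emph{The envelope.}
We first show that
\begin{equation}\label{env}
|f(x)-f_0(x)|\le C(1+|x|)^{M_*}\|f-f_0\|_0,\qquad f\in\mathcal F,\ x\in\R^d.
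\end{equation}
Suppose that the best constant for $g_n=f_{\theta_n}-f_0$ tends to infinity. The $g_n$ are uniformly bounded, so $\|g_n\|_0\to0$. We may assume that $\theta_n$ converges, and apply Lemma \ref{sep} to the $k+k_0$ units of $g_n$.

The units of $f_0$ lie in different groups. None of them is alone in its group, because its output weight does not tend to $0$. These groups therefore use at least $k_0$ units of $f_{\theta_n}$. It follows that $e_n$ has at most $m$ units and that every group has at most $m+2$. Lemma \ref{sep} bounds $h_n$ with the exponent $m+1$. Proposition \ref{growth}, on each line through $0$, bounds $e_n$ with the exponent $M(m)$. This contradiction proves (\ref{env}).

\smallskip\noindent\emph{Convergence.}
Consider the functions $g=(f-f_0)/\|f-f_0\|_0$, which are locally bounded by (\ref{env}). For $x$ in a bounded set and a unit vector $z$, the function $s\mapsto g(x+sz/(B\sqrt d))$ belongs to $\mathcal G_{2k}$, with a larger bound on the biases. By Lemma \ref{M}, the directional derivatives of order $l$ of $g$ at $x$ are at most $C^{l+1}l!$. By polarization, the partial derivatives obey bounds of the same form.

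These functions are thus relatively compact in $C(\R^d)$, and their limits are real analytic and nonzero. By H-2 and Fatou's lemma, $\|f-f_0\|_0\le C\|f-f_0\|_2$. So $\mathcal S$ is relatively compact and has the envelope $C(1+|x|)^{M_*}$. Theorem \ref{limit} applies if $E|X|^{2M_*}<\infty$.

\smallskip\noindent\emph{Divergence.}
If $E|X|^{2M(m)}=\infty$, one coordinate of $X$, say the first, has an infinite moment of this order. Take $g_l\in\mathcal G_m$ converging to $s^{M(m)}$, and regard $g_l$ as a function of that coordinate. Fatou's lemma gives $\|g_l\|_2\to\infty$. The unit vectors $h_l=g_l/\|g_l\|_2$ tend to $0$ pointwise, hence weakly in $L^2(Q)$. Passing to a subsequence, we make their scalar products at most $1/2$ in modulus.

For each $l$, the function $f_0+th_l$ belongs to $\mathcal F$ when $|t|$ is small. So $h_l\in\mathcal S$, and $\mathcal S$ is not totally bounded. The least squares value of $t$ tends to $0$ in probability. Hence, for fixed $L$ and with probability tending to one,
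\[
T_n\ge\max_{l\le L}\frac{\big(\sum_t\varepsilon_th_l(X_t)\big)^2}{\sum_th_l(X_t)^2}.
\]
The right side converges in law to $\sigma^2\max_{l\le L}W(h_l)^2$. As in Hartigan's argument for mixtures \cite{Har}, this maximum tends to infinity in probability with $L$, by Slepian's lemma.
\end{proof}

For networks whose biases $b_i$ are all fixed at $0$, the same proofs apply and the exponent is explicit. Indeed, $g-\beta=\int\tanh(ws)\,d\mu(w)$ for an odd measure $\mu$ with at most $2m$ atoms. Its even moments vanish and its odd moments are fixed multiples of the $c_r$. Lemma \ref{kergin} gives $\|g\|_0\le C\max_{r<2m}|c_r|$, so the exponent is $2m-1$. For $m\ge2$, the statistic $T_n$ is then tight if and only if $E|X|^{4m-2}<\infty$.

\subsection{The size of the limit}
Let $\mathcal N(\eta,\mathcal S)$ be the largest cardinality of an $\eta$-separated subset of $\mathcal S$ in $L^2(Q)$.

\begin{theorem}\label{entropy}
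Assume H-1 and H-3, and let $k\ge2$. There is a constant $C$, depending only on $B$, such that
\[
\log\mathcal N(\eta,\mathcal S)\le Cp\log(pR/\eta),\qquad0<\eta\le1,
\]
and
\[
\tfrac13\,\sigma^2p\le ET\le C\sigma^2p\log(pR).
\]
\end{theorem}

\begin{proof}
Put $\Lambda=pR$. All constants in this proof depend only on $B$. Let $g=f_\theta-f_0\ne0$, and let $g_r$ be its homogeneous Taylor term of degree $r$ at $0$. Since $\tanh^{(r)}$ is a polynomial of degree $r+1$ in $\tanh$, the term $g_r$ is a polynomial of degree at most $2r+2$ in the $p$ variables $(\beta,a_i,w_i,\tanh b_i)$. We shall approximate $g$ by a fixed combination of the $g_r$, with a small \emph{relative} error.

Take $N$ from Theorem \ref{dom} with $K=2k$. Put
\[
H=[-1/(Bd),1/(Bd)]^d,\qquad[g]=\max_{r\le N}\sup_H|g_r| .
\]
For $x\in H$ the function $s\mapsto g(sx)$ belongs to $\mathcal G_{2k}$, so
\begin{equation}\label{ray}
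|g(sx)|\le A(1+|s|)^N[g],\qquad s\in\Omega,\ x\in H,
\end{equation}
where $N$ and $\log A$ are at most $\Lambda^C$.

\smallskip\noindent\emph{A lower bound for $\|g\|_2$.}
The set $\Omega$ contains the disc of radius $1/(4B)$, so $|g_r|\le A2^N(4B)^r[g]$ on $H$ for all $r$. Let $\tau=1/(144B)$ and $H_+=\tau H\cap[0,\infty)^d$. Let $\|\cdot\|_+$ be the $L^2$ norm for the uniform probability on $H_+$. For $L\ge N$, the polynomial $P=\sum_{r\le L}g_r$ differs from $g$ on $H_+$ by at most $A2^N36^{-L}[g]$. On the other hand,
\[
\tau^N[g]\le3^L\sup_{\tau H}|P|\le18^L\sup_{H_+}|P|\le18^L(L+1)^d\|P\|_+ .
\]
The first two inequalities hold because a polynomial of degree $L$ bounded by $1$ on $[-1,1]$ has coefficients at most $3^L$, and is at most $6^L$ on $[-3,3]$. We use this on the lines through $0$, then on the lines through the center of $H_+$. The last inequality follows from the expansion in products of Legendre polynomials.

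Choose $L\le\Lambda^C$ with $2^L\ge2A(2/\tau)^N(L+1)^d$. Then $\|g\|_+\ge\exp(-\Lambda^C)[g]$, and H-3 gives
\begin{equation}\label{low}
[g]\le\exp(\Lambda^C)\,\|g\|_2 .
\end{equation}

\smallskip\noindent\emph{Polynomial approximation.}
The map
\[
\chi(z)=\sinh\Big(\frac1{8B}\log\frac{1+z}{1-z}\Big)
\]
sends the open unit disc into $\Omega$, because $\tan(\pi/(16B))\le1/(4B)$. It satisfies $\chi(0)=0$ and $1+|\chi(z)|\le3/(1-|z|)$. For $\rho\ge1$ we have $\rho=\chi(z_0)$ with $0<z_0\le1-\delta$, where $\delta=(3\rho)^{-8B}$.

For $x\in H$, truncate the Taylor series of $z\mapsto g(\chi(z)x)$ at a new degree $L$, and evaluate it at $z_0$. The result is $\sum_{r\le L}\lambda_rg_r(\rho x)$, with numbers $\lambda_r$ that do not depend on $g$ or $x$. Put
\[
\tilde g=\mathbf 1_{\rho H}\sum_{r\le L}\lambda_rg_r .
\]
By (\ref{ray}) and Cauchy's estimates on the circle $|z|=1-\delta/2$,
\[
\sup_{\rho H}|g-\tilde g|\le A(6/\delta)^{N+1}e^{-L\delta/2}[g].
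\]
Outside $\rho H$ we have $|x|>\rho/(Bd)$ and $|g(x)|\le A(1+Bd|x|)^N[g]$. By H-3 and the Cauchy--Schwarz inequality,
\[
\|g\mathbf 1_{(\rho H)^c}\|_2\le\exp\big(\Lambda^C-\rho/(4BdR)\big)[g].
\]
We choose first $\rho$ and then $L$ as large fixed powers of $\Lambda/\eta$. In view of (\ref{low}), we obtain
\[
\|g-\tilde g\|_2\le\tfrac{\eta}{8}\|g\|_2\quad\text{for all }\theta,\qquad\text{with }L\le(\Lambda/\eta)^C .
\]

\smallskip\noindent\emph{Counting.}
We use Dudley's random separation argument \cite{Dud}. Take $\mathcal N$ elements of $\mathcal S$ which are $\eta$-separated. The corresponding $\tilde g$ lie in a fixed finite dimensional subspace of $L^2(Q)$, and their mutual angles are at least $\eta/2$. A standard Gaussian linear form on this subspace gives opposite signs to a given pair with probability at least $\eta/(2\pi)$. So there exist $\ell=\max(p,\lceil4\pi\eta^{-1}\log\mathcal N\rceil)$ linear forms which give these functions distinct sign vectors in $\{-1,1\}^\ell$.

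Each form is a polynomial of degree at most $2L+2$ in the $p$ variables above. By Warren's theorem \cite{War}, $\ell\ge p$ such polynomials take at most $(4e(2L+2)\ell/p)^p$ sign vectors in $\{-1,1\}^\ell$. With $t=p^{-1}\log\mathcal N$ this gives $e^t\le CL(1+t/\eta)$, whence $t\le C\log(\Lambda/\eta)$. This is the entropy bound.

Dudley's entropy integral now gives $E\sup_{\bar{\mathcal S}}W\le C\sqrt{p\log\Lambda}$. This supremum has variance at most $1$, and the upper bound on $ET$ follows.

\smallskip\noindent\emph{The lower bound.}
Choose $\lfloor m/2\rfloor$ vectors $(w,b)\in(-B,B)^{d+1}$ with $w\ne0$, distinct up to sign from each other and from those of $f_0$. Place two redundant units at each of them, with output weights $1/2$ and $-1/2$, and give the output weight $0$ to any remaining unit. This is an interior parameter realizing $f_0$.

The derivatives of $f_\theta$ at this parameter exist in $L^2(Q)$. They include the constant and, at each of the $k_0+\lfloor m/2\rfloor$ vectors, the $d+2$ functions $\tanh(w^Tx+b)$, $\tanh'(w^Tx+b)$ and $x_j\tanh'(w^Tx+b)$. These are linearly independent by Lemma \ref{poles}. Hence $\mathcal D$ contains the unit sphere of a space of dimension
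\[
\nu=1+(d+2)(k_0+\lfloor m/2\rfloor)\ge p/3,
\]
and $T/\sigma^2$ dominates a $\chi^2_\nu$ variable.
\end{proof}

\subsection{Deeper networks}
With several hidden layers we do not know the critical moment, but it is finite. In particular, the limit law holds for Gaussian inputs at every depth.

\begin{proposition}
In the setting of Section 2, there is an integer $M'$, depending only on $\mathcal F$ and $f_0$, such that the conclusions of Theorem \ref{limit} hold for every nondegenerate $Q$ with $E|X|^{2M'}<\infty$.
\end{proposition}

\begin{proof}
Let $U$ be a bounded open box containing $\Theta$. Choose a connected complex neighborhood $V$ of $\R^d$ such that $g_\theta(z)=f_\theta(z)-f_0(z)$ is holomorphic near $\bar U\times V$. The ring of real analytic functions near $\bar U$ is Noetherian \cite{Fri}. So the ideal generated by the real and imaginary parts of the functions $\theta\mapsto g_\theta(z)$, $z\in V$, is generated by those attached to finitely many points $z_1,\dots,z_l$.

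Finitely many analytic functions generate a closed ideal of $C^\infty(U)$ \cite[Chapter VI]{Mal}. The open mapping theorem then provides an integer $M'$ and a compact set $U'\subset U$ such that
\[
|g_\theta(z)|\le C\,\|g_{\cdot}(z)\|_{C^{M'}(U')}\max_j|g_\theta(z_j)|,\qquad\theta\in\Theta,\ z\in V.
\]
The $C^{M'}$ norm is locally bounded on $V$. On $\R^d$ it is $O((1+|x|)^{M'})$, since each derivative in $\theta$ brings at most one factor $x$.

The functions $g_\theta/\max_j|g_\theta(z_j)|$ thus form a normal family on $V$ with nonzero limits. Nondegeneracy and Fatou's lemma give $\max_j|g_\theta(z_j)|\le C\|g_\theta\|_2$. So $\mathcal S$ is relatively compact in $C(\R^d)$ and has the envelope $C(1+|x|)^{M'}$.
\end{proof}

\end{document}
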